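# Convex memory and diagonal stability characterize robust monostability of firing-rate networks under local excitatory-inhibitory extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyapunov diagonal stability is known to guarantee global convergence of asymmetric firing-rate networks with first-order leaky neurons. This leaves open which other neurons share the guarantee, and in what sense the condition is necessary. We answer both questions for networks in which each neuron filters its rate through its own nonzero integrable kernel, with nondecreasing 1-Lipschitz activations and constant inputs. If the kernels are convex and a frequency-wise diagonal stability margin is positive, the network converges globally to a unique equilibrium. If one kernel is not convex, or the margin is negative, then attaching suitable private circuits of reciprocally coupled excitatory and inhibitory neurons produces a periodic orbit under linear-threshold activation. Convexity and a positive margin are therefore necessary and sufficient for global convergence to survive small changes of the weights together with all such attachments. For the classical firing-rate model, the criterion is exactly Lyapunov diagonal stability.

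## Introduction

A circuit that computes a steady response to a stimulus should reach that response regardless of its earlier activity. This property, monostability, is hard to certify in excitatory-inhibitory (E-I) networks, whose asymmetric weights rule out the classical energy argument. The standard model is
$$\dot x=-Dx+\Phi(Wx+u),\tag{1}$$
with positive diagonal dissipation $D$, synaptic matrix $W$ and constant input $u$. The activation $\Phi$ acts componentwise with slopes in $[0,1]$. Following work of Forti and Tesi on Hopfield networks [2], Betteti, Retnaraj, Davydov, Cortés and Bullo [1] proved that (1) is globally asymptotically stable when $W-D$ is Lyapunov diagonally stable ($\mathcal{LDS}$) and $WD=DW$. They conjectured that commutation can be dropped.

That conjecture is now a theorem. After a study of two timescale limits [4], Retnaraj, Betteti, Bullo and Cortés proved global exponential stability under $\mathcal{LDS}$ alone [5, Theorem IV.6]. They trace the question and the commuting case to Hu and Wang [3], and their Lyapunov function is related to that of Seung et al. [6]. Ghosh proved a related result for best-response dynamics in bilinear monotone games [7, Theorem 4.4]. These theorems give sufficient conditions, and they concern units with first-order dynamics.

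In this paper we go beyond [1, 5] in two directions. First, we extend global convergence from exponential to arbitrary integrable convex memory kernels, under a frequency-wise form of $\mathcal{LDS}$ (Theorem 1). The kernels may be singular, heavy-tailed and different for each neuron. Second, we prove a converse (Theorem 2): a nonconvex kernel, or a negative diagonal stability margin, can always be turned into a sustained oscillation by attaching local reciprocal E-I circuits. To our knowledge the converse is new even for (1). Together, the two results characterize the networks that remain monostable under these attachments and under small changes of the weights (Theorem 3). Formal statements and complete proofs are in the Supporting information.

## Carrying diagonal stability into networks with memory

### One kernel for each neuron

We study the dynamics
$$x(t)=g(t)+\int_0^tK(t-s)\,\Phi(Wx(s)+u)\,ds,\qquad K=\operatorname{diag}(k_1,\dots,k_n),\tag{2}$$
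where the kernels $k_i$ are nonzero and integrable, and $g$ is the trace of earlier activity. Model (1) is the case $k_i(t)=e^{-d_it}$, $g(t)=e^{-Dt}x(0)$. We call a neuron with such a kernel *ordinary*.

For convex kernels, the role of $D$ is played by $D(\omega)=\operatorname{Re}\hat K(\mathrm j\omega)^{-1}$, where $\hat K$ is the Laplace transform. The *margin* $\mu_\star$ is the supremum of the real $\mu$ for which some positive diagonal $P$ satisfies
$$P(W-D(\omega))+(W-D(\omega))^\top P\preceq-2\mu P\qquad\text{for all }\omega\in\mathbb R.\tag{3}$$
Ordinary neurons have $D(\omega)=D$, so for them $\mu_\star>0$ means exactly $W-D\in\mathcal{LDS}$.

### Convex memory and a positive margin give monostability

Theorem 1 proves monostability under the two conditions
$$k_1,\dots,k_n\text{ convex}\quad\text{(memory)},\qquad\qquad\mu_\star>0\quad\text{(diagonal stability)}.\tag{4}$$
It also transfers exponential or algebraic decay of the memory to the trajectories. For example, $W-D\in\mathcal{LDS}$ gives global convergence when each derivative in (1) is replaced by a fractional derivative of its own order in $(0,1]$.

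The proof pairs the derivatives of each neuron's input and output, as in the $\delta$-passivity of Fox and Shamma [8]. Its memory functional is in the tradition of Levin [9] and of Zames and Falb [10], and its use of limiting equations goes back to Miller [11].

## Local circuits make the conditions necessary

### Reciprocal extensions

Attach to each neuron a private, finite circuit of ordinary neurons. Require every new connection to join an excitatory and an inhibitory cell, with equal strength in the two directions. We call the result a *local reciprocal extension*. The added wiring obeys Dale's law and is an equal-strength version of the E-I reciprocity assumed in [1]. Theorem 3 states that
$$\boxed{\ (4)\iff\text{for all }W'\text{ near }W,\text{ every local reciprocal extension of }(K,W')\text{ is monostable.}\ }$$

Converse passivity theorems [12, 13] and the necessity of diagonal scalings under structured uncertainty [14, 15] are the closest precedents. They draw the destabilizing system from a large class of passive or norm-bounded operators. Here it must be a finite circuit of time-invariant threshold neurons, and the conclusion is an exact periodic orbit.

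### Slow neurons and resonators sustain an oscillation

When a kernel is nonconvex or $\mu_\star<0$, some periodic drive $e$ makes the mean of $\dot x_i\dot e_i$ negative at every neuron of a subnetwork. Each of these neurons then has a surplus to give to its own circuit, although it may have a deficit at individual harmonics. Slow threshold neurons spread the surplus over the harmonics, subject to a conservation law of Manley–Rowe type [17]. Weakly coupled E-I resonators then supply the drive and close the loop.

Linearization can miss this mechanism. Example 1 gives a ten-neuron network for which every Jacobian of every extension is Hurwitz, although some extension oscillates. Example 2 shows that arbitrarily weak slow adaptation in one neuron permits oscillation in a suitable extension.

## Conclusions

### What diagonal stability certifies

For the classical model, $\mathcal{LDS}$ is exactly the condition under which monostability survives small weight errors and arbitrary local reciprocal circuitry. The same statement holds with memory, using (3), and convex kernels are the only ones that can have this robustness.

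### Scope of the characterization

Necessity concerns the family of extensions, and is not claimed for an isolated network. We do not bound the size of the added circuits or show that the periodic orbit attracts. The boundary $\mu_\star=0$ is decided only after perturbing $W$. The constants in Theorem 1 come from compactness, so for (1) we do not improve the explicit rate of [5].

# Supporting information

## 1 Preliminaries

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\mathrm j=\sqrt{-1}$ and $\operatorname{sym}A=(A+A^\top)/2$. The Euclidean norm and its induced matrix norm are $|\cdot|$, and $\xi^*$ is the conjugate transpose. The entrywise product is $\odot$ and the entrywise positive part is $z^+$. The linear-threshold activation is $[z]_0^1=\min(z^+,1)$. A matrix $A$ is in $\mathcal{LDS}$ if $\operatorname{sym}(PA)\prec0$ for some positive diagonal $P$. A set subscript denotes a subvector or principal submatrix.

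A *kernel* is a nonzero real element of $L^1(0,\infty)$. It is *convex* if it agrees almost everywhere with a convex function, which we then take as its representative. We put
$$\hat K(s)=\int_0^\infty e^{-st}K(t)\,dt,\qquad(K*v)(t)=\int_0^\infty K(s)v(t-s)\,ds.$$

### 1.2 Networks with memory

**Assumption 1 (Activations).** $\Phi(z)=(\phi_1(z_1),\dots,\phi_n(z_n))$, where each $\phi_i:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz.

A *network* is a pair $(K,W)$, with $K$ a diagonal matrix of kernels and $W\in\mathbb R^{n\times n}$. The function $g$ in (2) is always bounded and continuous. Equation (2) has a unique continuous solution on $[0,\infty)$. Indeed, on every bounded interval its right side is a contraction for the norm $\sup e^{-\lambda t}|x(t)|$ when $\lambda$ is large.

An *equilibrium* solves $x^\star=\hat K(0)\Phi(Wx^\star+u)$. It is the solution of (2) for
$$g^\star(t)=\Big(\int_t^\infty K(s)\,ds\Big)\Phi(Wx^\star+u).$$

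**Definition 1 (Monostability and oscillation).** A network is *monostable* if, for every $\Phi$ satisfying Assumption 1 and every $u$,

- it has a unique equilibrium $x^\star$;
- there is $C$ such that $\sup|x-x^\star|\le C\sup|g-g^\star|$ for all $g$;
- $x(t)\to x^\star$ whenever $g(t)\to0$.

An *oscillation* is a nonconstant continuous periodic solution of $x=K*\Phi(Wx+u)$ on $\mathbb R$.

On $[0,\infty)$ an oscillation solves (2) with some $g\to0$, so a monostable network has none. For ordinary neurons, monostability implies global asymptotic stability of (1), and an oscillation is a periodic orbit of (1).

**Lemma 1 (Convex kernels).** A convex kernel $k$ is nonincreasing, and
$$k(t)=\int_{(0,\infty)}(\tau-t)^+\,k''(d\tau)\tag{S1}$$
for a nonnegative measure $k''$. Moreover, $\hat k(s)\ne0$ and $\operatorname{Re}\hat k(s)\ge0$ for $\operatorname{Re}s\ge0$.

*Proof.* Convexity and integrability force $k$ to decrease to zero and its right derivative to increase to zero. Integrating twice gives (S1). Hence $\hat k(0)>0$ and, for $\omega\neq0$,
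$$\hat k(\mathrm j\omega)=\int\frac{1-\cos\omega\tau-\mathrm j(\omega\tau-\sin\omega\tau)}{\omega^2}\,k''(d\tau).$$
The real part is nonnegative and the imaginary part is nonzero. In the open right half-plane, $\operatorname{Re}\hat k$ is a bounded harmonic function with nonnegative boundary values. It is not identically zero, so it is positive there. ∎

For convex kernels, $D(\omega)$ is therefore continuous, even and positive semidefinite. The margin defined by (3) is finite, and
$$\mu_\star(K,W+\eta I)=\mu_\star(K,W)-\eta.\tag{S2}$$

### 1.3 Local reciprocal extensions

Fix a type, excitatory or inhibitory, for each neuron. The types may be those given by Dale's law when $W$ obeys it, but all results hold for any fixed assignment.

**Definition 2 (Local reciprocal extension).** Add finitely many ordinary neurons, each with a type and a positive leak rate. Partition all neurons into groups $G_1,\dots,G_n$ with $G_i\cap[n]=\{i\}$. The enlarged network is a *local reciprocal extension* of $(K,W)$ if its synaptic matrix is $(W\oplus0)+A$, where

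- $A=-A^\top$;
- $A_{ab}>0$ only if $a$ and $b$ lie in the same group, $b$ is excitatory and $a$ is inhibitory.

The network itself counts as an extension.

## 2 Stability of networks with convex memory

Throughout this section the kernels are convex and (3) holds with some $\mu>0$.

### 2.1 Two integral inequalities

**Lemma 2 (Activation inequality).** Let $k$ be a convex kernel and let $\phi$ be nondecreasing and 1-Lipschitz. If $z$ is Lipschitz on $[a,b]$ and $v=\phi(z)$, then
$$\int_a^b(\dot z(t)-\dot v(t))\int_a^tk(t-s)\dot v(s)\,ds\,dt\ge0.$$

*Proof.* By (S1) and Fubini's theorem we may take $k(t)=(\tau-t)^+$. Extend $z$ by $z(a)$ to the left of $a$, and put $w=z-v$. The inner integral equals $\int_{t-\tau}^t(v(t)-v(s))\,ds$. Define
$$B(t,s)=\int_s^t(v(\theta)-v(s))\,\dot w(\theta)\,d\theta .$$
Then
$$B(t,s)=\int_{z(s)}^{z(t)}(\phi(\zeta)-v(s))\,d\zeta-\tfrac12(v(t)-v(s))^2=\int_{z(s)}^{z(t)}(\phi(\zeta)-v(s))(1-\phi'(\zeta))\,d\zeta\ge0.$$
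The function $V(t)=\int_{t-\tau}^tB(t,s)\,ds$ is nonnegative and Lipschitz, and $V(a)=0$. Almost everywhere,
$$\dot w(t)\int_{t-\tau}^t(v(t)-v(s))\,ds=\dot V(t)+B(t,t-\tau).$$
Integration over $[a,b]$ proves the claim. ∎

**Lemma 3 (Coupling inequality).** Suppose (3) holds with $P=I$. For $h\in L^2([a,b];\mathbb R^n)$ and $q(t)=\int_a^tK(t-s)h(s)\,ds$,
$$\int_a^bq^\top(h-Wq)\,dt\ge\mu\int_a^b|q|^2dt.$$

*Proof.* Put $Z(s)=\hat K(s)^{-1}-W-\mu I$ and fix $\xi\in\mathbb C^n$. By Lemma 1, $\exp(-\xi^*Z(s)\xi)$ is bounded and analytic in the right half-plane, and continuous up to its boundary. By (3), its modulus is at most one on the imaginary axis. The Phragmén–Lindelöf principle gives $\operatorname{Re}\xi^*Z(s)\xi\ge0$ throughout the half-plane.

Thus $(Z-I)(Z+I)^{-1}$ is analytic there with norm at most one. By the Paley–Wiener theorem, it is the transfer function of a causal contraction on $L^2(0,\infty)$.

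Take $a=0$, extend $h$ by zero, and put $f=h-(W+\mu I)q$. Since $\hat f=Z\hat q$, the contraction sends $f+q$ to $f-q$. By causality, $\int_0^b|f-q|^2\le\int_0^b|f+q|^2$, which says that $\int_0^bq^\top f\ge0$. ∎

### 2.2 Equilibria and bounded histories

The next lemma is [5, Proposition IV.2] applied to $D(0)=\hat K(0)^{-1}$. We recall the argument.

**Lemma 4 (Unique equilibrium).** For every $\Phi$ satisfying Assumption 1 and every $u$, there is exactly one equilibrium.

*Proof.* Let $\Sigma$ be diagonal with $0\preceq\Sigma\preceq I$. If $D(0)\xi=\Sigma W\xi$, then $\xi_i((W-D(0))\xi)_i\ge0$ for every $i$, and (3) gives $\xi=0$. By compactness, the matrices $D(0)-\Sigma W$ have uniformly bounded inverses.

Taking for $\Sigma$ the secant slopes of $\Phi$, we see that $F(x)=D(0)x-\Phi(Wx+u)$ satisfies $|F(x)-F(x')|\ge c|x-x'|$ with $c>0$. So $F$ is injective with closed image. The image is also open, by invariance of domain, and $F$ is bijective. ∎

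**Proposition 1 (Bounded histories are trivial).** Let $\Phi$ satisfy Assumption 1 and $\Phi(0)=0$. If $y$ is bounded and continuous on $(-\infty,0]$ and $y=K*\Phi(Wy)$, then $y=0$.

*Proof.* Replacing $y$, $W$ and $\Phi$ by $P^{1/2}y$, $P^{1/2}WP^{-1/2}$ and $P^{1/2}\Phi(P^{-1/2}\,\cdot)$, we may assume $P=I$. Put $z=Wy$ and $v=\Phi(z)$.

*Regularity.* Choose a diagonal $K_1\in C_c^1(0,\infty)$ with $|W|\int|K-K_1|\le\frac12$. For $h>0$, the finite number $\Delta_h=\sup_{t\le0}|y(t)-y(t-h)|$ satisfies
$$\Delta_h\le\tfrac12\Delta_h+h\,\sup|v|\int|K_1'|.$$
Hence $y$, $z$ and $v$ are Lipschitz. It follows that $\dot y=K*\dot v$ is bounded. It is uniformly continuous, by continuity of translation in $L^1$.

*Energy bound.* For $a<t\le0$, write $\dot y=q+R$ with
$$q(t)=\int_a^tK(t-s)\dot v(s)\,ds,\qquad R(t)=\int_{-\infty}^aK(t-s)\dot v(s)\,ds.$$
Both terms are bounded independently of $a$. Since $k_i$ decreases to zero, integration by parts gives
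$$|R_i(t)|\le2k_i(t-a)\sup_{s\le a}|v_i(s)|.$$
Thus $\int_a^0|R|\le C\sup_{s\le a}|y(s)|$. Here and below, $C$ denotes constants independent of $a$. Lemma 3, followed by Lemma 2 in each coordinate, yields
$$\mu\int_a^0|q|^2\le\int_a^0q^\top(\dot v-Wq)\le\int_a^0q^\top(\dot z-Wq)=\int_a^0q^\top WR.$$
Because $q$ and $R$ are uniformly bounded, we obtain
$$\int_a^0|\dot y|^2\le C\sup_{s\le a}|y(s)|.\tag{S3}$$

*The remote past.* By (S3), $\dot y$ is square integrable. Being uniformly continuous, it tends to zero at $-\infty$. Suppose $t_m\to-\infty$ and $y(t_m)\to\bar y$. Then $y(t_m-s)\to\bar y$ for each $s\ge0$, and dominated convergence gives $\bar y=\hat K(0)\Phi(W\bar y)$. Lemma 4 gives $\bar y=0$.

Therefore $y(t)\to0$ as $t\to-\infty$. Letting $a\to-\infty$ in (S3) gives $\dot y=0$, so $y=0$. ∎

### 2.3 Global stability

The class of activations vanishing at zero is compact and invariant under rescaling. This turns Proposition 1 into a uniform estimate.

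**Lemma 5 (Finite-window estimate).** There are $m,T>0$, depending only on $(K,W)$, such that $m|W|\int_T^\infty|K|\le\frac14$ and
$$|y(0)|\le\tfrac14\sup_{[-2T,0]}|y|+m\sup_{s\in[-T,0]}\Big|y(s)-\int_0^TK(\sigma)\Phi(Wy(s-\sigma))\,d\sigma\Big|$$
for all bounded Borel $y$ on $[-2T,0]$ and all $\Phi$ satisfying Assumption 1 with $\Phi(0)=0$.

*Proof.* For each integer $m\ge1$, choose $T_m\ge m$ satisfying the tail bound. Suppose the estimate fails for every pair $(m,T_m)$, with witnesses $y_m$ and $\Phi_m$.

Let $c_m=\sup|y_m|>0$, and replace the witnesses by $y_m/c_m$ and $\Phi_m(c_m\,\cdot)/c_m$. Then $\sup|y_m|=1$, $|y_m(0)|>\frac14$, and the last supremum in the estimate is less than $1/m$. Extend $y_m$ by zero and put $Y_m=K*\Phi_m(Wy_m)$. These functions are uniformly bounded and equicontinuous, and $|y_m-Y_m|\le5/(4m)$ on $[-T_m,0]$.

By the Arzelà–Ascoli theorem, along a subsequence $Y_m\to y$ on $(-\infty,0]$ and $\Phi_m\to\Phi$, both locally uniformly. Then $y_m\to y$ as well, and dominated convergence gives $y=K*\Phi(Wy)$. Since $|y(0)|\ge\frac14$, this contradicts Proposition 1. ∎

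**Theorem 1 (Global convergence with convex memory).** If all kernels are convex and $\mu_\star>0$, then $(K,W)$ is monostable, with a constant $C$ independent of $\Phi$ and $u$. Moreover:

1. If $\int_0^\infty e^{\lambda_0t}|K(t)|\,dt<\infty$ for some $\lambda_0>0$, there are $\lambda_1,C_1>0$, depending only on $(K,W)$, such that
$$\sup_{t\ge0}e^{\lambda t}|x(t)-x^\star|\le C_1\sup_{t\ge0}e^{\lambda t}|g(t)-g^\star(t)|\qquad(0\le\lambda\le\lambda_1).$$
2. If $\int_t^\infty|K|$ and $|g(t)|$ are $O(t^{-\alpha})$ for some $\alpha>0$, then $|x(t)-x^\star|=O(t^{-\alpha})$.

*Proof.* Let $x^\star$ be given by Lemma 4. Put $y=x-x^\star$ and $f=g-g^\star$, extended by zero to negative times. Then $y=f+K*\tilde\Phi(Wy)$, where $\tilde\Phi(z)=\Phi(z+Wx^\star+u)-\Phi(Wx^\star+u)$. Set $\kappa(\sigma)=m|W||K(\sigma)|$, so that $\int_T^\infty\kappa\le\frac14$. Lemma 5, translated to time $t$, gives
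$$|y(t)|\le\tfrac14\sup_{[t-2T,t]}|y|+\sup_{s\in[t-T,t]}\Big(m|f(s)|+\int_T^\infty\kappa(\sigma)|y(s-\sigma)|\,d\sigma\Big).\tag{S4}$$

For $\lambda\ge0$, the finite number $M_b=\sup_{t\le b}e^{\lambda t}|y(t)|$ therefore satisfies
$$M_b\le c(\lambda)M_b+me^{\lambda T}\sup_te^{\lambda t}|f(t)|,\qquad c(\lambda)=\tfrac14e^{2\lambda T}+e^{\lambda T}\int_T^\infty e^{\lambda\sigma}\kappa(\sigma)\,d\sigma,$$
whenever $c(\lambda)$ is finite. Since $c(0)\le\frac12$, we get $\sup|y|\le2m\sup|f|$. With an exponential moment, $c(\lambda)\le\frac34$ for small $\lambda$, which proves statement 1.

Now put $Y(t)=\sup_{s\ge t}|y(s)|$ and fix $\gamma\in(0,1)$. For $t\ge2T/(1-\gamma)$, apply (S4) at all times from $t$ on, splitting the integral at $(1-\gamma)t/2$. This gives
$$Y(t)\le\tfrac12Y(\gamma t)+m\sup_{s\ge\gamma t}|f(s)|+Y(0)\int_{(1-\gamma)t/2}^\infty\kappa .$$
If $g\to0$, then $f\to0$, so $\lim Y\le\frac12\lim Y$ and $y\to0$.

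Under the hypotheses of statement 2, the last two terms are $O(t^{-\alpha})$. Then $H_b=\sup_{0\le t\le b}t^\alpha Y(t)$ satisfies $H_b\le\frac12\gamma^{-\alpha}H_b+C'$, with $C'$ independent of $b$. Choosing $\gamma^\alpha>\frac12$ bounds $H_b$. ∎

**Corollary 1 (Completely monotone and fractional memory).** If the kernels are completely monotone, then (4) is equivalent to $W-\hat K(0)^{-1}\in\mathcal{LDS}$. In particular, let $W-D\in\mathcal{LDS}$, let $\alpha_i\in(0,1]$, and let Assumption 1 hold. Then the Caputo system
$$\partial_t^{\alpha_i}x_i=-d_ix_i+\phi_i((Wx)_i+u_i)$$
has a globally asymptotically stable equilibrium, and $|x(t)-x^\star|=O(t^{-\min_i\alpha_i})$.

*Proof.* A completely monotone kernel has the form $k(t)=\int e^{-\lambda t}\nu(d\lambda)$ with $\nu\ge0$, so it is convex. By the Cauchy–Schwarz inequality,
$$|\hat k(\mathrm j\omega)|^2\le\int\frac{\nu(d\lambda)}{\lambda}\int\frac{\lambda\,\nu(d\lambda)}{\lambda^2+\omega^2}=\hat k(0)\operatorname{Re}\hat k(\mathrm j\omega).$$
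Hence $D(\omega)\succeq D(0)$, which proves the first claim.

The Mittag-Leffler relaxation function $\mathcal E_i(t)=E_{\alpha_i}(-d_it^{\alpha_i})$ is completely monotone, equals one at zero, and is $O(t^{-\alpha_i})$. Variation of constants writes the Caputo system as (2) with $k_i=-\dot{\mathcal E}_i/d_i$ and $g_i=\mathcal E_i\,x_i(0)$; see [18] for these facts. Thus $\hat K(0)^{-1}=D$ and $g_i-g_i^\star=(x_i(0)-x_i^\star)\mathcal E_i$, and Theorem 1 applies. ∎

For general convex kernels, nonzero frequencies matter. The kernel $(1-t)^+$ has $D(0)=2$ but $D(2\pi)=0$.

## 3 Oscillations in local reciprocal extensions

In this section the kernels are arbitrary. For a periodic function, $\langle\cdot\rangle$ denotes the mean over a period, and $L^2$, $H^1$ are the periodic Lebesgue and Sobolev spaces.

### 3.1 Active cycles

**Definition 3 (Active cycle).** An *active cycle* is a nonempty set $J\subseteq[n]$ together with a periodic $\mathbb R^J$-valued function $z\in H^1$ such that
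$$x=K_J*z^+\quad\text{and}\quad e=z-W_Jx\quad\text{satisfy}\quad\langle\dot x_i\dot e_i\rangle<0\ \text{ for all }i\in J.$$

**Proposition 2 (A nonconvex kernel is active).** If some $k_i$ is not convex, there is an active cycle with $J=\{i\}$.

*Proof.* There is a nonnegative $\psi\in C_c^\infty(0,\infty)$ with $\int k_i\psi''<0$. Take $L$ with $\operatorname{supp}\psi\subset(0,L)$, and put $v(t)=\sum_{p\in\mathbb Z}\psi(pL-t)$ and $x=k_i*v$. For large $L$,
$$\ddot x(0)\le\int k_i\psi''+\sup|\psi''|\int_L^\infty|k_i|<0.$$
The function $v$ vanishes near zero. So there is a smooth, nonzero, $L$-periodic $h\ge0$ supported where $v=0$ and $\ddot x<0$. For $\Lambda>0$, the function $z=v-\Lambda h$ has $z^+=v$, and
$$\langle\dot x\dot e\rangle=\langle\dot x(\dot v-W_{ii}\dot x)\rangle+\Lambda\langle\ddot xh\rangle .$$
This is negative for large $\Lambda$. ∎

The next proof adapts the theorem of alternatives for diagonal stability [16].

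**Proposition 3 (A negative margin is active).** If all kernels are convex and $\mu_\star<0$, there is an active cycle.

*Proof.* We assume there is none and show that $\mu_\star\ge0$. For nonempty $J\subseteq[n]$, let $\mathcal C_J$ be the convex cone of finite sums
$$c=\sum_lq_l\odot(W_J-D_J(\omega_l))q_l,\qquad q_l\in\mathbb R^J,\ \omega_l\in\mathbb R.$$
Suppose one such $c$ has all entries positive. Since $D(\omega)$ is even and continuous, we may take the $\omega_l$ to be distinct positive rationals. Let
$$z(t)=M\mathbf 1+\sum_l\omega_l^{-1}\operatorname{Re}\big(\hat K_J(\mathrm j\omega_l)^{-1}q_le^{\mathrm j\omega_lt}\big),$$
with $M$ so large that $z>0$. Then $x=K_J*z^+$ equals a constant plus $\sum_l\omega_l^{-1}q_l\cos\omega_lt$. Orthogonality of the harmonics gives $\langle\dot x_i\dot e_i\rangle=-c_i/2<0$, contrary to our assumption.

So $\mathcal C_J$ misses the open positive orthant. By separation, there is a nonzero $p\ge0$ in $\mathbb R^J$ with
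$$\operatorname{sym}\big[\operatorname{diag}(p)(W_J-D_J(\omega))\big]\preceq0\quad\text{for all }\omega.$$
If $p_a>0=p_b$, the $(b,b)$ entry of this matrix vanishes. Its $(a,b)$ entry then vanishes too, so $W_{ab}=0$.

Start with $J=[n]$, let $J_1$ be the support of $p$, and repeat on the remaining indices. We obtain a partition $J_1,\dots,J_r$ for which $W$ is block lower triangular. Each diagonal block satisfies (3) with $\mu=0$ and positive weights $p_a$.

Let $P_\theta$ have diagonal entries $\theta^sp_a$ for $a\in J_s$. As $\theta\to0^+$, the off-diagonal blocks of $P_\theta^{1/2}WP_\theta^{-1/2}$ tend to zero, while its diagonal blocks stay fixed. Hence every $\mu<0$ satisfies (3) with $P=P_\theta$ and $\theta$ small. ∎

### 3.2 Closing the loop with E-I circuits

The following decomposition allows us to respect Dale's law. For a finite set $G$, let $\mathcal R_G\subset\mathbb R^G$ consist of the indicator vectors of subsets with one or two elements.

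**Lemma 6 (Decomposition along nonnegative vectors).** Let $\mathcal O_G$ be the open set of $(x,e)\in\mathbb C^G\times\mathbb C^G$ such that $\operatorname{Re}x^*e<0$ and the vectors $\operatorname{Re}x,\operatorname{Im}x$ are linearly independent. There are smooth functions $\alpha_r:\mathcal O_G\to\mathbb C$ with $\operatorname{Re}\alpha_r>0$ and
$$e=-\sum_{r\in\mathcal R_G}\alpha_r\,rr^\top x .$$

*Proof.* The matrices $rr^\top$ form a basis of the real symmetric matrices, and their sum $B$ is positive definite. Put
$$\sigma=-\frac{\operatorname{Re}x^*e}{x^*Bx}>0,\qquad y=\mathrm j(e+\sigma Bx).$$
Then $\operatorname{Im}x^*y=0$. For the two-column matrices $X=[\operatorname{Re}x,\operatorname{Im}x]$ and $Y=[\operatorname{Re}y,\operatorname{Im}y]$, this says that $X^\top Y$ is symmetric. With $X^\dagger=(X^\top X)^{-1}X^\top$, the real matrix
$$S=YX^\dagger+(YX^\dagger)^\top-(X^\dagger)^\top X^\top YX^\dagger$$
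is symmetric and satisfies $SX=Y$, that is, $Sx=y$. Write $S=\sum_rs_rrr^\top$ and set $\alpha_r=\sigma+\mathrm js_r$. Then $\sum_r\alpha_rrr^\top x=\sigma Bx+\mathrm jy=-e$. All the formulas are smooth on $\mathcal O_G$. ∎

**Proposition 4 (Active cycles can be sustained).** If $(K,W)$ has an active cycle, then some local reciprocal extension has an oscillation for $\Phi=[\cdot]_0^1$ and some constant input.

*Proof.* It suffices to use the activation $z\mapsto z^+$. Multiplying an oscillation and its input by a small positive number keeps all pre-activations below one, where the two activations agree. We may also assume $J=[n]$, because a sufficiently negative constant input holds any other neuron at zero along a bounded orbit.

Let $2\pi/\omega$ be a period of the active cycle, and write $z[\ell]=\langle ze^{-\mathrm j\ell\omega t}\rangle$. Let $\Pi_N$ be the projection onto the harmonics $|\ell|\le N$, and put $\Pi_N^\perp=\mathrm{id}-\Pi_N$.

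*Step 1: make the drive a trigonometric polynomial.* Define
$$\mathcal H(\zeta)=\Pi_N^\perp W(K*\zeta^+),\qquad\theta_N=|W|\sup_{|\ell|>N}|\hat K(\mathrm j\ell\omega)|.$$
By the Riemann–Lebesgue lemma, $\theta_N\to0$. The map $\mathcal H$ is $\theta_N$-Lipschitz on $L^2$, fixes zero and commutes with translations. When $\theta_N\le\frac12$, the inverse $\mathcal G=(\mathrm{id}-\mathcal H)^{-1}$ exists and is 2-Lipschitz. It also fixes zero and commutes with translations, so difference quotients give $\|\mathcal G(f)\|_{H^1}\le2\|f\|_{H^1}$.

Put $z_N=\mathcal G(\Pi_Nz)$. Then
$$\|z_N^+\|_{H^1}\le2\|z\|_{H^1},\qquad\|z_N-\Pi_Nz\|_{H^1}\le2\theta_N\|z\|_{H^1}.$$
So $z_N\to z$ in $H^1$, and $z_N^+\to z^+$ in $L^2$ while staying bounded in $H^1$. Since $\hat K(\mathrm j\ell\omega)\to0$, it follows that $K*z_N^+\to K*z^+$ in $H^1$.

Thus $z_N$ is an active cycle for large $N$. Its drive $z_N-W(K*z_N^+)$ is annihilated by $\Pi_N^\perp$. Fix such an $N\ge2$ and rename $z_N$ as $z$, so that
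$$x=K*z^+,\qquad e=z-Wx,\qquad\Pi_N^\perp e=0.\tag{S5}$$

*Step 2: spread the surplus over the harmonics.* We add ordinary neurons $a$, uncoupled for now. Each receives a trigonometric polynomial $z_a=e_a$ of degree at most $N$ and has output $x_a=k_a*z_a^+$. Pad $W$ with zeros. Then (S5) still holds, and $\mathcal H$ is still $\frac12$-Lipschitz.

For any neuron $a$, define
$$\pi_a(\ell)=\ell^2\operatorname{Re}\big(\overline{e_a[\ell]}\,x_a[\ell]\big),\qquad1\le\ell\le N.$$
For an original neuron $i$, Parseval's identity gives
$$\bar\pi_i:=\frac1N\sum_{\ell=1}^N\pi_i(\ell)=\frac{\langle\dot x_i\dot e_i\rangle}{2N\omega^2}<0.$$

Fix $2\le m\le N$. Consider an added neuron with leak $\delta$ and input
$$z_a=\lambda\Big(\cos\omega t-\cos\frac\pi{2m}+\sigma\sin m\omega t\Big),\qquad\lambda>0,\ \sigma\in\mathbb R.$$
Since $x_a[\ell]=z_a^+[\ell]/(\delta+\mathrm j\ell\omega)$, as $\delta\to0^+$ we have
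$$\pi_a(\ell)\to\pi^0_a(\ell):=\frac\ell\omega\operatorname{Im}\big(\overline{z_a[\ell]}\,z_a^+[\ell]\big).$$
This vanishes unless $\ell\in\{1,m\}$. Moreover $2\omega^2\sum_\ell\pi_a^0(\ell)=\langle z_a^+\dot z_a\rangle=0$. Therefore
$$-\pi^0_a(1)=\pi^0_a(m)=\frac{m\lambda\sigma}{2\omega}\langle z_a^+\cos m\omega t\rangle.$$
At $\sigma=0$ the last mean is positive, because $z_a>0$ exactly where $|\omega t|<\pi/(2m)$ modulo $2\pi$. So $\pi_a^0(m)$ has the sign of $\sigma$ when $|\sigma|$ is small. It is proportional to $\lambda^2$, and can therefore take any real value.

For each $i$ and each $m=2,\dots,N$, attach to $i$ one such neuron with $\pi^0_a(m)=\bar\pi_i-\pi_i(m)$. Let $G_i$ consist of $i$ and its added neurons. As $\delta\to0^+$, the sum $\sum_{a\in G_i}\pi_a(\ell)$ tends to $\bar\pi_i$ for each $\ell\ge2$. The same holds for $\ell=1$, since the total over $\ell$ is conserved in the limit. Fix $\delta>0$ so small that all these sums are negative.

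Finally, add to each $G_i$ two neurons with leak one and the nonnegative inputs
$$\lambda'\Big(N+\sum_{\ell=1}^N\cos\ell\omega t\Big),\qquad\lambda'\Big(N+\sum_{\ell=1}^N\sin\ell\omega t\Big).$$
For small $\lambda'>0$ the sums stay negative. At each harmonic $1\le\ell\le N$, the two outputs are nonzero and differ by the factor $-\mathrm j$. Consequently
$$\big(x_{G_i}[\ell],e_{G_i}[\ell]\big)\in\mathcal O_{G_i}\qquad(i\in[n],\ 1\le\ell\le N).\tag{S6}$$

*Step 3: generate the drive with resonators.* A resonator also responds slightly to harmonics other than its own. We account for this exactly through an unknown real remainder $\rho\in L^2$. Define
$$z^\rho=\mathcal G(\Pi_Nz+\Pi_N^\perp\rho),\qquad x^\rho=K*(z^\rho)^+,\qquad e^\rho=z^\rho-Wx^\rho-\rho.$$
These functions are Lipschitz in $\rho$, and $\Pi_N^\perp e^\rho=0$. By (S5), they equal $z,x,e$ at $\rho=0$.

Index the resonators by $\nu=(i,\ell,r)$, with $i\in[n]$, $1\le\ell\le N$ and $r\in\mathcal R_{G_i}$, where $r$ is extended by zero outside $G_i$. On a small closed ball $\mathcal B\subset L^2$ about zero, (S6) holds for $x^\rho,e^\rho$. Lemma 6 then gives numbers $\alpha_\nu^\rho$ with
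$$e^\rho[\ell]=-\sum_{i,r}\alpha^\rho_{(i,\ell,r)}\,rr^\top x^\rho[\ell].\tag{S7}$$
The reciprocals $\beta^\rho_\nu=1/\alpha_\nu^\rho$ have positive real part. After shrinking $\mathcal B$, they are bounded and Lipschitz in $\rho$.

For $\varepsilon>0$, let $\xi_\nu$ be the periodic solution of
$$\dot\xi_\nu=(\mathrm j\ell\omega-\varepsilon\beta_\nu^\rho)\xi_\nu+\varepsilon\,r^\top x^\rho.\tag{S8}$$
Its Fourier coefficients are
$$\xi_\nu[p]=\frac{\varepsilon\,r^\top x^\rho[p]}{\mathrm j(p-\ell)\omega+\varepsilon\beta_\nu^\rho},\qquad\text{and in particular}\qquad\xi_\nu[\ell]=\alpha_\nu^\rho\,r^\top x^\rho[\ell].$$
Define
$$\mathcal F(\rho)=-2\sum_\nu r\operatorname{Re}\sum_{p\ne\ell}\xi_\nu[p]\,e^{\mathrm jp\omega t}.$$
Take $\varepsilon$ so small that $\varepsilon|\beta_\nu^\rho|\le\omega/2$ on $\mathcal B$. The denominators with $p\ne\ell$ then have modulus at least $|p-\ell|\omega/2$. Hence $\mathcal F$ takes values in $H^1$, and both its $L^2$ norm and its Lipschitz constant on $\mathcal B$ are $O(\varepsilon)$.

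For small $\varepsilon$, the map $\mathcal F$ is therefore a contraction of $\mathcal B$. Let $\rho$ be its fixed point. Since $\rho\in H^1$, also $z^\rho\in H^1$, so $z^\rho$ and $x^\rho$ are continuous. Substituting (S7) and $\rho=\mathcal F(\rho)$ into $z^\rho=Wx^\rho+e^\rho+\rho$ gives
$$z^\rho=Wx^\rho+e^\rho[0]-2\sum_\nu r\operatorname{Re}\xi_\nu.\tag{S9}$$
With $\rho$ now fixed, (S8), (S9) and $x^\rho=K*(z^\rho)^+$ form an autonomous system with constant coefficients. Our periodic solution is nonconstant, because (S6) holds for it.

*Step 4: realize each resonator as an E-I pair.* Fix $\nu=(i,\ell,r)$, and write $\mathrm j\ell\omega-\varepsilon\beta_\nu^\rho=-d+\mathrm j\Omega$. Then $d>0$ and $\Omega\ge\omega/2$. Let $\chi=1$ if $i$ is excitatory and $\chi=-1$ otherwise. Put
$$\zeta_1=\chi\sqrt{2/\varepsilon}\,\operatorname{Re}\xi_\nu,\qquad\zeta_2=-\sqrt{2/\varepsilon}\,\operatorname{Im}\xi_\nu.$$
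Equation (S8) becomes
$$\dot\zeta_1=-d\zeta_1+\chi\Omega\zeta_2+\chi\sqrt{2\varepsilon}\,r^\top x^\rho,\qquad\dot\zeta_2=-d\zeta_2-\chi\Omega\zeta_1,$$
and the corresponding term in (S9) is $-\chi\sqrt{2\varepsilon}\,r\zeta_1$.

These couplings are antisymmetric and involve only $G_i$ and the new pair, which we add to $G_i$. Give $\zeta_1$ the type opposite to that of $i$. Give the type of $i$ to $\zeta_2$ and to the neurons added to $G_i$ in Step 2. Since $r\ge0$ and $\Omega>0$, the signs are those required by Definition 2.

Finally, use $\zeta_1+M$ and $\zeta_2+M$ as the rates of the pair. This changes only constant inputs, and it adds $dM$ to their two pre-activations. For large $M$ both pre-activations are positive along the orbit, so taking positive parts leaves the equations unchanged. We have obtained an oscillation of a local reciprocal extension. ∎

**Theorem 2 (Oscillation when the conditions fail).** Suppose that some kernel is not convex, or that all kernels are convex and $\mu_\star<0$. Then, for any assignment of types, some local reciprocal extension of $(K,W)$ has an oscillation for $\Phi=[\cdot]_0^1$ and some constant input.

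*Proof.* Proposition 2 or 3 gives an active cycle, and Proposition 4 applies. ∎

## 4 Robust monostability

### 4.1 The exact criterion

**Theorem 3 (Characterization).** For any network $(K,W)$ with fixed neuron types, the following are equivalent.

- (a) All kernels are convex and $\mu_\star>0$.
- (b) There is $\eta>0$ such that, whenever $|W'-W|\le\eta$, every local reciprocal extension of $(K,W')$ is monostable.
- (c) There is $\eta>0$ such that no local reciprocal extension of $(K,W+\eta I)$ has an oscillation with $\Phi=[\cdot]_0^1$ and constant input.

For the firing-rate model (1), condition (a) is $W-D\in\mathcal{LDS}$.

*Proof.* (a)⇒(b). Let $P=\operatorname{diag}(p_i)$ satisfy (3) with $\mu>0$. For $W'$ near $W$, it satisfies (3) with $\mu/2$. In an extension, give every neuron of $G_i$ the weight $p_i$. The weighted matrix $A$ remains antisymmetric and drops out of (3). The added kernels are convex, and the margin of the extension is at least the minimum of $\mu/2$ and the added leak rates. Theorem 1 applies.

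(b)⇒(c). A monostable network has no oscillation.

(c)⇒(a). By Theorem 2, all kernels are convex and $\mu_\star(K,W+\eta I)\ge0$. Then (S2) gives $\mu_\star(K,W)\ge\eta$. ∎

### 4.2 Examples

**Example 1 (Stable linearizations do not suffice).** Let $S\in\mathbb R^{10\times10}$ be the direct sum of five copies of $\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Let $Q$ be the orthogonal projection onto the orthogonal complement of
$$\mathcal V=\{(a,b,\ b,c,\ c,a,\ a-b,a+b,\ b-c,b+c):a,b,c\in\mathbb R\}.$$
Put $M=S-Q$, and consider (1) with $D=I$ and $W=(1+\eta)I+M$, where $\eta>0$ is small.

Let $q_1,q_2,q_3\in\mathcal V$ correspond to the three unit coordinate vectors $(a,b,c)$. Then $\sum_lq_l\odot Mq_l=0$. Testing (3) on these vectors and summing gives $\mu_\star\le-\eta$. By Theorem 2, some extension oscillates.

Now suppose $q\in\mathbb C^{10}$ satisfies $\operatorname{Re}\bar q_i(Mq)_i\ge0$ for all $i$. These numbers sum to $-|Qq|^2$, so they all vanish and $q$ lies in the complexification of $\mathcal V$. Its parameters satisfy
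$$\operatorname{Re}\bar ab=\operatorname{Re}\bar bc=\operatorname{Re}\bar ca=0,\qquad|a|=|b|=|c|.$$
Three mutually orthogonal plane vectors of equal length are zero, so $q=0$. By compactness of the unit sphere, the same implication holds for $W-D=M+\eta I$ when $\eta$ is small.

Let $\tilde D,\tilde W$ describe any extension, and let $0\preceq\Sigma\preceq I$ be diagonal. Suppose $(-\tilde D+\Sigma\tilde W)q=\lambda q$ with $\operatorname{Re}\lambda\ge0$. Then $\operatorname{Re}\bar q_a((\tilde W-\tilde D)q)_a\ge0$ for every neuron $a$. Summing over $G_i$ cancels the antisymmetric couplings and gives
$$\operatorname{Re}\bar q_i\big((W-D)q_{[10]}\big)_i\ge\sum_{a\in G_i\setminus\{i\}}d_a|q_a|^2.$$
Hence $q_{[10]}=0$, and then $q=0$. Every matrix $-\tilde D+\Sigma\tilde W$ is therefore Hurwitz, including those of the oscillating extension.

**Example 2 (One slowly adapting neuron).** Consider the neuron
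$$\dot x=-dx-by+\phi(z),\qquad\dot y=-\lambda y+x,\qquad b>0,\quad0<\lambda<d.$$
Its kernel has transform
$$\hat k(s)=\frac{s+\lambda}{(s+d)(s+\lambda)+b},\qquad\text{so that}\qquad\operatorname{Re}\hat k(\mathrm j\omega)^{-1}=d+\frac{b\lambda}{\lambda^2+\omega^2}>d.$$
Adaptation thus adds dissipation at every frequency. However, both poles have real part less than $-\lambda$, so $\int_0^\infty e^{\lambda t}k(t)\,dt=\hat k(-\lambda)=0$. The kernel changes sign, and by Lemma 1 it is not convex.

Apply Theorem 2 with $n=1$ and $W=0$. For every $b>0$, it gives an oscillating E-I network with antisymmetric weights in which this is the only adapting neuron. With the adaptation removed, the same network is monostable by Theorem 1.
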